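\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathfrak{R}}
\newcommand{\M}{\mathfrak{M}_{\mathcal{F}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Rad}{\mathrm{Rad}}

\title{Beyond a known metric: one data-driven policy\\ for all types of heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

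\begin{document}
\maketitle

\begin{abstract}
How much does a decision-maker lose by not knowing in what sense past data differ from the future? Robust policies are usually built for a given distance between distributions and a given radius, and Besbes, Ma and Mouchtaki asked whether one policy can perform well across types of heterogeneity. We answer this question for general bounded problems. If the objective has pseudo-dimension $D$, then for every tolerance $r$ a single policy has regret $O(Dr\log^4(1/r)+\sqrt{D/n})$ from $n$ samples under \emph{every} model of heterogeneity in which a tailored policy with unlimited data can achieve regret $r$. The models include all integral probability metrics, Wasserstein distances, $\phi$-divergences and contamination, and each sample may follow a different model. The factor $D$ is necessary, and so is the knowledge of $r$. If one only assumes a Rademacher complexity of order $n^{-1/2}$, the best such guarantee is $r^{1/3}$ up to logarithms. The proof rests on a structural result: every action is nearly dominated by a lottery whose regret has an upper bound that is stable under all tolerable shifts at once. The same result shows that finiteness of a one-sided approximation parameter is necessary and sufficient for vanishing regret under Wasserstein or Kolmogorov heterogeneity.
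\end{abstract}

\section{Introduction}

A firm that uses old data to set a price or an inventory level knows that the data are somewhat off. It seldom knows how. Every valuation may have moved a little, a few may have moved a lot, or some segments may be over-represented. Each possibility corresponds to a different distance between distributions. The data cannot tell these possibilities apart, because they contain no sample from the future.

\citet{BMM} showed that the choice of distance matters a great deal. In pricing, Sample Average Approximation (SAA) is rate-optimal under Kolmogorov heterogeneity, yet it can lose all the revenue under Wasserstein heterogeneity of any positive radius. Their remedies, both problem-specific and general, take the distance and the radius as inputs. They single out as a key question whether a policy that is not told the type of heterogeneity can do well across types. They also ask whether the condition that drives their upper bounds, a small approximation parameter, is necessary.

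We address both questions. Our main finding is that a decision-maker who knows \emph{how much regret is achievable} can do almost as well as one who knows the distance and the radius. Up to logarithms, the price of not knowing them is the dimension of the decision problem.

\subsection{Framework description}

\noindent\textbf{Framework (Section~\ref{sec:models}).} A decision is evaluated under an unknown distribution $\mu$. Samples are drawn independently from unknown distributions $\nu_1,\ldots,\nu_n$, and a model of heterogeneity specifies which $\nu_i$ may accompany $\mu$. We require only that no shift is an allowed shift, and that an allowed shift remains allowed when it affects just a fraction of the population.

\medskip
\noindent\textbf{Performance measure (Section~\ref{sec:perf}).} The benchmark for a model is the smallest worst-case regret of a policy that knows the model and may use any number of samples. We look for one policy that competes with this benchmark in all models where it is at most $r$.

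\subsection{Contributions}

\subsubsection{One policy for all types of heterogeneity (Section~\ref{sec:main})}

Theorem~\ref{thm:main} gives such a policy whenever the objective satisfies uniform convergence. The policy depends only on the objective and on $r$, and its guarantee holds for finite samples. Theorem~\ref{thm:lower} gives matching lower bounds, which already hold for Wasserstein balls with an unknown ground metric. Table~\ref{tab} summarizes these results. As a by-product, two-point lower bounds determine the minimax regret of every model up to a factor $\tilde O(D)$.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Class of problems & Model known & Model unknown\\
\midrule
Pseudo-dimension $D$, with $r\le 1/D$ & $r$ & $\tilde\Theta(Dr)$\\
Rademacher complexity at most $n^{-1/2}$ & $r$ & $\tilde\Theta(r^{1/3})$\\
Any fixed problem with uniform convergence & $r$ & $o(1)$ as $r\to0$\\
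\bottomrule
\end{tabular}
\caption{\textbf{The price of not knowing the type of heterogeneity.} Entries are large-sample regrets, in the worst case over the class. A tilde hides powers of $\log(1/r)$.}
\label{tab}
\end{table}

\subsubsection{A structural result for general objectives (Section~\ref{sec:stable})}

In pricing, lowering a price slightly costs little under any distribution, and it protects against small changes in valuations. Theorem~\ref{thm:stable} shows that every problem of moderate complexity has such a safe modification of every action, provided that we may randomize. No continuity in the uncertain parameter is assumed, and the same modification works for all tolerable shifts. This is the technical core of the paper. It is an existence result, and we make no claim about efficient computation.

\subsubsection{Necessity of approximation (Section~\ref{sec:converse})}

We define a one-sided version of the approximation parameter of \citet{BMM}. Theorem~\ref{thm:converse} shows that, under uniform convergence, the minimax regret vanishes with the radius if and only if this parameter is finite at every accuracy. It applies to a class of integral probability metrics (IPMs) that contains the Wasserstein and Kolmogorov distances.

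\subsection{Further related work}

\noindent\textbf{Connection to regret minimization with a known ambiguity set.} When the ball is known, minimizing the worst-case regret over it is essentially optimal \citep{BMM}. \citet{FB} study this problem for Wasserstein balls. \citet{NK} obtain minimax rates for least squares under $2$-Wasserstein shifts, through a regret stability inequality specific to that setting. Theorem~\ref{thm:stable} is an inequality of a similar kind for general problems and shifts. Modifying a decision to make it robust is a familiar device in mechanism design; see \citet{BCD}.

\medskip
\noindent\textbf{Connection to partially specified ambiguity.} Robust satisficing \citep{LSZ} replaces the radius by a target, and \citet{KV} give guarantees across all radii. Both fix the distance, or a nested family of sets. \citet{BVL} and \citet{DBB} protect against specified combinations of perturbations. \citet{MHS} learn classifiers that resist an unknown set of test-time perturbations, given an oracle that produces attacks. Our policy receives no list of models and no access to the true one. To our knowledge, no previous result for general objectives competes with the minimax regret of an unknown model.

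\medskip
\noindent\textbf{Connection to problem-dependent discrepancies.} SAA needs no model, and its regret is controlled by the largest change in the expected payoff of an action \citep{RR,MM}. \citet{Fang} build ambiguity sets from a one-sided form of this quantity. Such discrepancies can be maximal for shifts that a good policy handles easily, as in pricing. We use a Jensen gap of the optimal value, which is a classical measure of the value of information \citep{DeG}. Tightness of two-point bounds is known in other settings, notably for linear functionals \citep{DL}.

\medskip
\noindent\textbf{Connection to learning theory.} One step of our proof is the double sampling argument of \citet{VC} and \citet{HW}, with a margin as in \citet{Bar}. We apply it to samples whose points are themselves distributions, as \citet{DHS} do for domain generalization.

\subsection{Preliminaries}

\noindent\textbf{Notation.} We write $\Delta(A)$ for the probability measures on $A$ and $\delta_\xi$ for a point mass. The letter $C$ denotes an absolute constant that may change between occurrences. For $r\in(0,1/2]$ we always set $\ell=\lceil\log_2(1/r)\rceil$. Proofs are in the appendix.

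\section{Problem formulation}\label{sec:form}

Let $\X$ be a compact metric space of actions, $\Xi$ a measurable space, and $\Pc=\Delta(\Xi)$. The objective $g:\X\times\Xi\to[0,1]$ is jointly measurable and upper semicontinuous in the action. Define
\[
\G(x,\mu)=\int g(x,\xi)\,d\mu(\xi),\qquad \opt(\mu)=\max_{x\in\X}\G(x,\mu),\qquad \Reg(x,\mu)=\opt(\mu)-\G(x,\mu).
\]
The maximum is attained because $\G(\cdot,\mu)$ is upper semicontinuous by Fatou's lemma. We extend $g$, $\G$ and $\Reg$ to lotteries $\rho\in\Delta(\X)$ by averaging. For measurability, we assume that some countable $\X_0\subset\X$ satisfies $\opt(\mu)=\sup_{x\in\X_0}\G(x,\mu)$ for all $\mu$. After rescaling, the newsvendor, pricing and ski-rental problems of \citet{BMM} meet these assumptions.

\subsection{Models of heterogeneity}\label{sec:models}

\begin{definition}[Model of heterogeneity]\label{def:model}
A model $\U$ assigns to each $\mu\in\Pc$ a set $\U(\mu)\subset\Pc$ containing $\mu$, such that for all $\alpha\in\Pc$ and $t\in[0,1]$,
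\begin{equation}\label{eq:dilution}
\nu\in\U(\mu)\quad\Longrightarrow\quad t\nu+(1-t)\alpha\in\U\big(t\mu+(1-t)\alpha\big).
\end{equation}
\end{definition}

Condition \eqref{eq:dilution} holds whenever the set of allowed pairs $(\mu,\nu)$ is convex and contains the diagonal. It therefore holds for balls of a fixed radius in any IPM, any $\phi$-divergence, any $p$-Wasserstein distance with $1\le p\le\infty$, and the L\'evy and Prokhorov metrics. It also holds for Huber contamination.

\subsection{Data-driven policies and performance}\label{sec:perf}

A policy $\pi$ maps samples $\xi_1,\ldots,\xi_n$ measurably to a lottery. When the $\xi_i\sim\nu_i$ are independent, its regret is $\mathcal R_n(\pi,\mu,\nu_1,\ldots,\nu_n)=\E\,\Reg(\pi(\xi_1,\ldots,\xi_n),\mu)$. For a model $\U$, let
\[
\R^\pi_n(\U)=\sup_{\mu\in\Pc}\ \sup_{\nu_1,\ldots,\nu_n\in\U(\mu)}\mathcal R_n(\pi,\mu,\nu_1,\ldots,\nu_n),
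\qquad
\R^*(\U)=\inf_{n\ge1}\inf_\pi\R^\pi_n(\U).
\]
The benchmark $\R^*(\U)$ is at most the asymptotic minimax regret used by \citet{BMM}.

\medskip
\noindent\textbf{Complexity of the objective.} The \emph{pseudo-dimension} is the largest $k$ for which there are $(\xi_i,t_i)_{i\le k}$ such that $(\mathbf 1\{g(x,\xi_i)>t_i\})_{i\le k}$ takes all $2^k$ values as $x$ varies. With independent uniform signs $\sigma_i$, the \emph{Rademacher complexity} is
\[
\Rad_n=\sup_{\xi_1,\ldots,\xi_n}\E\sup_{x\in\X}\frac1n\sum_{i=1}^n\sigma_ig(x,\xi_i).
\]
By \emph{uniform convergence} we mean $\Rad_n\to0$. Let $N(\gamma,k)$ be the largest, over $\mu_1,\ldots,\mu_k\in\Pc$, of the number of sup-norm balls of radius $\gamma$ needed to cover $\{(\G(x,\mu_i))_{i\le k}:x\in\X\}$. Our bounds are expressed through
\begin{equation}\label{eq:s}
s(r,\theta)=\inf_{\gamma>0}\Big\{\gamma+\frac{r\ell^3}{\theta^2}\big(\ell+\log_2N(\gamma,2^{\ell+2})\big)\Big\},\qquad r,\theta\in(0,1/2].
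\end{equation}
Standard covering estimates give the following.

\begin{lemma}\label{lem:complexity}
Let $D\ge1$.
\begin{enumerate}
\item If the pseudo-dimension is at most $D$, then $s(r,\theta)\le CDr\ell^4/\theta^2$ and $\Rad_n\le C\sqrt{D/n}$.
\item If $\Rad_n\le\sqrt{D/n}$ for all $n$, then $s(r,1/2)\le C(Dr\ell^5)^{1/3}$.
\item If $\Rad_n\to0$, then $s(r,\theta)\to0$ as $r\to0$, for every fixed $\theta$.
\end{enumerate}
\end{lemma}

\section{One policy for all types of heterogeneity}\label{sec:main}

\subsection{Tolerable shifts}

We first identify a property shared by all models with small minimax regret.

\begin{definition}[Tolerable pair]
For $\mu,\nu\in\Pc$, write $\mu'=t\mu+(1-t)\alpha$ and $\nu'=t\nu+(1-t)\alpha$, and set
\[
\kappa(\mu,\nu)=\sup_{\alpha\in\Pc,\ t\in[0,1]}\Big\{\frac{\opt(\mu')+\opt(\nu')}2-\opt\Big(\frac{\mu'+\nu'}2\Big)\Big\}.
\]
The pair $(\mu,\nu)$ is $r$-tolerable if $\kappa(\mu,\nu)\le r$.
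\end{definition}

Suppose that one segment of the population follows $\mu$ or $\nu$ with equal probability. Then $\kappa(\mu,\nu)$ is the most that a decision-maker would pay to learn which, over all choices of the rest of the population. It is symmetric, lies in $[0,1/2]$, and depends only on $g$.

\begin{lemma}[Two-point bound]\label{lem:two}
For every model $\U$ and every $\nu\in\U(\mu)$, we have $\kappa(\mu,\nu)\le\R^*(\U)$.
\end{lemma}

A tolerable shift can change the payoff of an action completely. In pricing on $[0,1]$, where $g(x,\xi)=x\mathbf 1\{\xi\ge x\}$, we have $\kappa(\delta_1,\delta_{1-\epsilon})\le\epsilon$, although the revenue of the price $1$ falls from $1$ to $0$. Moreover, tolerability only provides a good action for each pair separately. A policy must handle all the tolerable shifts of the observed distribution with the same lottery.

\subsection{Main result}

\begin{theorem}[A policy for all models]\label{thm:main}
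For every $r\in(0,1/2]$ there is a policy $\pi_r$, depending only on $g$ and $r$, such that
\begin{equation}\label{eq:main}
\mathcal R_n(\pi_r,\mu,\nu_1,\ldots,\nu_n)\le C\,s(r,1/2)+6\,\Rad_n+\frac3n
\end{equation}
for all $n$ and all $\mu,\nu_1,\ldots,\nu_n$ with $\kappa(\mu,\nu_i)\le r$ for each $i$. In particular, \eqref{eq:main} holds if $\nu_i\in\U_i(\mu)$ for arbitrary models $\U_1,\ldots,\U_n$ with $\R^*(\U_i)\le r$.

Consequently, if the pseudo-dimension is at most $D$, where $D\ge1$, then
\[
\sup_{\U:\ \R^*(\U)\le r}\R_n^{\pi_r}(\U)\le C\Big(Dr\log^4\frac1r+\sqrt{\frac Dn}\Big).
\]
If only $\Rad_n\le\sqrt{D/n}$ for all $n$, the same holds with $(Dr\log^5(1/r))^{1/3}$ as the first term.
\end{theorem}

The policy computes an SAA action and then plays the lottery that Theorem~\ref{thm:stable} attaches to that action. The sampling term $\sqrt{D/n}$ is the usual one for i.i.d.\ data. We do not need empirical measures to converge in the unknown distance, so total variation and Kullback--Leibler balls are covered directly.

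\begin{example}
For newsvendor, pricing and ski-rental, each set $\{x:g(x,\xi)>t\}$ is a union of at most two intervals. Any $k$ such sets produce at most $8k+1$ patterns, so the pseudo-dimension is at most $5$. In each problem, the large-sample regret of $\pi_r$ is thus $O(r\log^4(1/r))$ under every model whose minimax regret is at most $r$. This requires no analysis of the particular objective or distance.
\end{example}

Letting $n\to\infty$ and using Lemma~\ref{lem:two} also determines the minimax regret of each individual model.

\begin{corollary}[Two points suffice]
Let the pseudo-dimension be at most $D$, where $D\ge1$, and let $\kappa_\U=\sup\{\kappa(\mu,\nu):\nu\in\U(\mu)\}$. Then $\kappa_\U\le\R^*(\U)\le CD\kappa_\U\log^4(1/\kappa_\U)$, where the right side is $0$ if $\kappa_\U=0$.
\end{corollary}

\subsection{Limits of what can be achieved}

The loss in Theorem~\ref{thm:main} cannot be avoided, even for a finite list of standard models.

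\begin{theorem}[Lower bound]\label{thm:lower}
Let $D\ge1$ be an integer and $0<r\le3/D$. There are a problem of pseudo-dimension $D$ and Wasserstein balls $\U_1,\ldots,\U_{2D}$, which differ only in the ground metric, such that $\R^*(\U_j)\le r$ for all $j$, while
\[
\max_j\R^\pi_n(\U_j)\ge Dr/6\qquad\text{for every policy $\pi$ and every $n$.}
\]
For $r=3D^{-3/2}$, this problem has $\Rad_n\le n^{-1/2}$ for all $n$, and the lower bound equals $\frac12(r/3)^{1/3}$.
\end{theorem}

\begin{remark}[The tolerance must be supplied]
In pricing on $[0,1]$, a policy whose regret vanishes on i.i.d.\ data from $\delta_1$ posts prices that tend to $1$ in probability. Its asymptotic regret on the Wasserstein ball of radius $\epsilon$ is then at least $1-\epsilon$, whereas the minimax regret is at most $4\sqrt\epsilon$. This is the example that \citet{BMM} use against SAA. It shows that no policy is near-minimax at all scales $r$ together.
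\end{remark}

\begin{remark}[Condition \eqref{eq:dilution} cannot be dropped]
Take $\X=\{1,2\}$, $\Xi=\{0,1,2\}$ and $g(x,\xi)=\mathbf 1\{x=\xi\}$. For $j=1,2$, allow $\nu=\mu$ and the single additional pair $(\mu,\nu)=(\delta_j,\delta_0)$. SAA with ties broken toward $j$ has vanishing regret in case $j$. No policy has regret below $1/2$ in both cases.
\end{remark}

\section{Stable surrogates for general objectives}\label{sec:stable}

For an affine function $\varphi$ on $\Pc$, write $\Reg(\varphi,\mu)=\opt(\mu)-\varphi(\mu)$.

\begin{theorem}[Stable surrogates]\label{thm:stable}
Let $r,\theta\in(0,1/2]$ and $s=4000\,s(r,\theta)$. For every action $x$ there are a lottery $\rho_x$ and an affine function $\varphi_x:\Pc\to[0,1]$ such that
\begin{equation}\label{eq:dom}
\G(x,\alpha)-s\le\varphi_x(\alpha)\le\G(\rho_x,\alpha)\qquad\text{for all }\alpha\in\Pc,
\end{equation}
and, for every $r$-tolerable pair $(\mu,\nu)$,
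\begin{equation}\label{eq:stab}
|\Reg(\varphi_x,\mu)-\Reg(\varphi_x,\nu)|\le\theta\big(\Reg(\varphi_x,\mu)+\Reg(\varphi_x,\nu)\big)+s.
\end{equation}
\end{theorem}

By \eqref{eq:dom}, replacing $x$ with $\rho_x$ costs at most $s$ under any distribution. The surrogate $\varphi_x$ is a payoff that the lottery guarantees, and \eqref{eq:stab} says that the corresponding regret bound changes little under any tolerable shift. If $g$ is continuous in the action, the proof gives $\varphi_x=\G(\rho_x,\cdot)$.

\medskip
\noindent\textbf{Proof sketch.} By a minimax argument, it suffices to respond to one distribution $\alpha$ and one prior over tolerable pairs. We do so in three steps.

First, suppose that an action is optimal for a population to which both members of a tolerable pair have been added with weight $w$. We show that it satisfies \eqref{eq:stab} for that pair, with an error of roughly $r/(\theta w)$. Convexity of $\opt$ lets us carry information from weight $w$ up to weight $1$.

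Second, we add a random sample of pairs from the prior and give the $i$th one a weight proportional to $\tau/i$. The optimal action then has error of order $k/\tau$ on the first $k$ pairs, for every $k$. It follows that its error exceeds this level on a fraction $\tilde O(D/k)$ of the prior. The two dependences on $k$ cancel, so each dyadic scale contributes equally. This is why the final bound is nearly linear in $r$.

Third, the added pairs may pull the action away from what is good for $\alpha$, and no fixed $\tau$ need work. A doubling argument shows that some $\tau$ balances the two effects.

\section{Necessity of approximation}\label{sec:converse}

Let $d_\F(\mu,\nu)=\sup_{f\in\F}|\int f\,d(\mu-\nu)|$ be a finite IPM, and let $\R^*_\F(\epsilon)$ be the benchmark for its balls of radius $\epsilon>0$. Its maximal generator $\M$ consists of the measurable $u$ with $|\int u\,d(\mu-\nu)|\le d_\F(\mu,\nu)$ for all $\mu,\nu$. We call $d_\F$ \emph{regular} if $\M$ contains every bounded function that satisfies this inequality for finitely supported $\mu,\nu$.

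The Wasserstein distance on a bounded separable metric space is regular, since testing on point masses gives the Lipschitz condition. So is the Kolmogorov distance on a compact interval. There, testing on multiples of $\sum_i\pm(\delta_{z_{i+1}}-\delta_{z_i})$ with $z_1<z_2<\cdots$ shows that $u$ has total variation at most $1$, which characterizes $\M$ \citep{Mul}.

The approximation parameter of \citet{BMM}, taken for the maximal generator, measures how large a multiple of $\M$ is needed to approximate every $g(x,\cdot)$ uniformly within $\delta$. It cannot be necessary as it stands. Adding an irregular function of $\xi$ to $g$ changes the parameter and leaves all regrets unchanged. It is also infinite for Wasserstein pricing at small $\delta$, although vanishing regret is achievable there. The next definition allows for these two effects.

\begin{definition}[One-sided approximation parameter]
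Let $\lambda^+(\F,g,\delta)$ be the infimum of the $\lambda\ge0$ for which there are a bounded measurable function $h$ and, for each $x\in\X_0$, a function $u_x\in\lambda\M$ and a lottery $\rho_x$ with
\begin{equation}\label{eq:sandwich}
g(x,\cdot)\le h+u_x\le g(\rho_x,\cdot)+\delta.
\end{equation}
Set $\mathfrak A_\F(\epsilon)=\inf_{\delta\ge0}\{\lambda^+(\F,g,\delta)\,\epsilon+\delta\}$.
\end{definition}

\begin{theorem}[Characterization of vanishing regret]\label{thm:converse}
Let $d_\F$ be regular and suppose that $\Rad_n\to0$. Then $\R^*_\F(\epsilon)\le2\,\mathfrak A_\F(\epsilon)$, and
\[
\lim_{\epsilon\to0}\R^*_\F(\epsilon)=0\quad\Longleftrightarrow\quad\lambda^+(\F,g,\delta)<\infty\ \text{ for every }\delta>0.
\]
If the pseudo-dimension is at most $D$, where $D\ge1$, then $\mathfrak A_\F(\epsilon)\le C(Dr\ell^4)^{1/3}$ for every $r\in(0,1/2]$ with $\R^*_\F(\epsilon)\le r$.
\end{theorem}

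Thus, whenever SAA or any other policy has vanishing regret, an approximation argument can prove that vanishing regret is achievable. For Wasserstein pricing on $[0,1]$, take $h=0$, let $u_x$ rise linearly from $0$ to $x$ on $[x-\delta,x]$ and be constant on either side, and let $\rho_x$ be the price $(x-\delta)^+$. This gives $\lambda^+\le1/\delta$ and recovers the bound $4\sqrt\epsilon$, for which \citet{BMM} use a separate analysis.

\section{Open questions and concluding remarks}

For problems of low dimension, the type of heterogeneity determines how much regret is achievable, but the policy needs to know only that number. In high dimension, knowing the type has a value, and we have determined its worst case up to logarithms.

Three questions remain. The first is computational: our lotteries come from a minimax argument, and it would be useful to construct them efficiently for structured problems. The second concerns sharpness. We do not know whether the logarithms in Theorem~\ref{thm:main} are needed, or whether the exponent $1/3$ in Theorem~\ref{thm:converse} is optimal. Finally, our proofs mix distributions freely. They do not apply to non-convex families, such as the product distributions of multi-bidder auctions.

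\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs for Section~\ref{sec:form}}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:complexity}}]
\emph{Part 1.} By \citet{Hau}, a $[0,1]$-valued class of pseudo-dimension at most $D$ has an $\eta$-cover in $L_1(\mu)$ of size at most $e(D+1)(2e/\eta)^D$, for every $\mu$ and $\eta\le1$. Dudley's entropy integral then gives $\Rad_n\le C\sqrt{D/n}$. If $\mu$ is the average of $\mu_1,\ldots,\mu_k$, then $|\G(x,\mu_i)-\G(x',\mu_i)|\le k\|g(x,\cdot)-g(x',\cdot)\|_{L_1(\mu)}$. Hence $N(\gamma,k)\le e(D+1)(2ek/\gamma)^D$, and we take $\gamma=r$ in \eqref{eq:s}.

\emph{Parts 2 and 3.} Let $\mathrm{fat}(\gamma)$ be the largest $k$ for which there are $(\mu_i,t_i)_{i\le k}$ such that each sign vector $\sigma$ has an action $x_\sigma$ with $\sigma_i(\G(x_\sigma,\mu_i)-t_i)\ge\gamma$ for all $i$. Averaging these inequalities over $i$ and $\sigma$, with independent $\xi_i\sim\mu_i$, gives
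\[
\gamma\le\E\,\frac1k\sum_{i=1}^k\sigma_ig(x_\sigma,\xi_i)\le\Rad_k.
\]
So $\mathrm{fat}(\gamma)\le D/\gamma^2$ in part 2, and $\mathrm{fat}(\gamma)<\infty$ in part 3. The covering bound of \citet{ABCH} (see \citealp[Theorem~12.8]{AB}), applied to the functions $\G(x,\cdot)$ on $\Pc$, gives
\[
\log N(\gamma,k)\le C\big(1+\mathrm{fat}(\gamma/4)\big)\log^2(2k/\gamma),\qquad 0<\gamma\le1.
\]
For part 2, take $\gamma=\min\{1,(Dr\ell^5)^{1/3}\}$, which is at least $r$, and note that $N(1,k)=1$. For part 3, let $r\to0$ and then $\gamma\to0$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:two}}]
By Definition~\ref{def:model}, $\nu'$ belongs to both $\U(\mu')$ and $\U(\nu')$. Fix $\pi$ and $n$, and let $\rho$ be the law of the action when all samples come from $\nu'$. Then
\[
\R_n^\pi(\U)\ge\frac{\Reg(\rho,\mu')+\Reg(\rho,\nu')}2\ge\frac{\opt(\mu')+\opt(\nu')}2-\opt\Big(\frac{\mu'+\nu'}2\Big).\qedhere
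\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Apply Theorem~\ref{thm:stable} with $\theta=1/2$. Let $\hat\nu$ be the empirical distribution, and let $\hat x$ be the first element of $\X_0$, in a fixed enumeration, with $\Reg(\hat x,\hat\nu)\le1/n$. The policy $\pi_r$ plays $\rho_{\hat x}$. It is measurable because $\X_0$ is countable.

\emph{Step 1: Sampling error.} Let $\bar\nu=\frac1n\sum_i\nu_i$. We have $\E\,\G(\hat x,\hat\nu)\ge\opt(\bar\nu)-1/n$. Symmetrization, which needs only independence, gives $\E\sup_{x\in\X_0}[\G(x,\hat\nu)-\G(x,\bar\nu)]\le2\Rad_n$. Therefore
\begin{equation}\label{eq:saa}
\E\,\Reg(\hat x,\bar\nu)\le2\Rad_n+1/n.
\end{equation}

\emph{Step 2: Pooling the sources loses little.} For $\theta=1/2$, inequality \eqref{eq:stab} gives, for all $x$ and $i$,
\begin{equation}\label{eq:three}
\Reg(\varphi_x,\mu)\le3\Reg(\varphi_x,\nu_i)+2s,\qquad\Reg(\varphi_x,\nu_i)\le3\Reg(\varphi_x,\mu)+2s.
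\end{equation}
Let $x^*$ be optimal for $\mu$. By \eqref{eq:dom}, $\Reg(\varphi_{x^*},\mu)\le s$, so $\Reg(\varphi_{x^*},\nu_i)\le5s$. Since $\varphi_{x^*}$ is affine and at most $\opt$,
\begin{equation}\label{eq:pool}
\frac1n\sum_i\opt(\nu_i)\le\varphi_{x^*}(\bar\nu)+5s\le\opt(\bar\nu)+5s.
\end{equation}

\emph{Step 3: Conclusion.} For every $x$,
\[
\Reg(\rho_x,\mu)\le\Reg(\varphi_x,\mu)\stackrel{(a)}{\le}\frac3n\sum_i\big(\Reg(x,\nu_i)+s\big)+2s\stackrel{(b)}{\le}3\Reg(x,\bar\nu)+20s,
\]
where $(a)$ uses \eqref{eq:three} and \eqref{eq:dom}, and $(b)$ uses \eqref{eq:pool}. With \eqref{eq:saa} this proves \eqref{eq:main}. The other claims follow from Lemmas~\ref{lem:complexity} and~\ref{lem:two}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Let $a=rD/3\le1$ and $\Xi=\{0,1,\ldots,2D\}$. Actions are the sets $S\subset\{1,\ldots,2D\}$ of size $D$, and $g(S,\xi)=a\mathbf 1\{\xi\in S\cup\{0\}\}$. The pseudo-dimension is $D$. The payoff at $0$ does not depend on $S$, so the Cauchy--Schwarz inequality gives $\Rad_n\le a\sqrt{D/n}$. Let $\U_j$ be the Wasserstein ball of radius $1/D$ for the ground metric in which $0$ and $j$ are at distance $1/D$ and all other pairs are at distance $1$.

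\emph{Step 1: Known $j$.} Run SAA over the sets containing $j$. This restriction costs at most $a/D$ under any $\mu$, because $j$ can replace the least likely element of an optimal set. Each such set has an $a$-Lipschitz payoff, so its values under $\mu$ and $\bar\nu$ differ by at most $a/D$. As in \eqref{eq:saa}, the regret is at most $3a/D+2\Rad_n$. Hence $\R^*(\U_j)\le r$.

\emph{Step 2: Unknown $j$.} We have $\delta_0\in\U_j(\delta_j)$ for every $j$. When all samples equal $0$, some $j$ belongs to the chosen set with probability at most $1/2$. The regret under $\delta_j$ is then at least $a/2=Dr/6$. For $r=3D^{-3/2}$ we have $a=D^{-1/2}=(r/3)^{1/3}$, which gives the last claim.
\end{proof}

\section{Proofs for Section~\ref{sec:stable}}

Fix $r,\theta\in(0,1/2]$. For a pair $Z=(\mu,\nu)$, and for an action or a lottery $x$, let
\[
S(x,Z)=\Reg(x,\mu)+\Reg(x,\nu),\qquad v(x,Z)=\Reg(x,\mu)-\Reg(x,\nu)-\frac\theta2S(x,Z).
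\]
Note that $0\le S\le2$ and $v\le1$. We extend $\G$, $\opt$ and $\Reg$ by positive homogeneity to finite nonnegative measures $m$, whose mass we denote by $|m|$. Then
\[
\Reg(x,m)=\max_{x'}\int\big(g(x',\cdot)-g(x,\cdot)\big)\,dm
\]
is nonnegative, convex and subadditive in $m$, and $|\Reg(x,m+m')-\Reg(x,m)|\le|m'|$. If $(\mu,\nu)$ is $r$-tolerable, taking $t=1/(1+|m|)$ in the definition of $\kappa$ gives
\begin{equation}\label{eq:gap}
\Reg(x,m+\mu)+\Reg(x,m+\nu)\le\Reg(x,2m+\mu+\nu)+2r(1+|m|),
\end{equation}
since the terms in $\G(x,\cdot)$ cancel.

\subsection{One pair}

\begin{lemma}\label{lem:one}
Let $Z=(\mu,\nu)$ be $r$-tolerable, $|m|\le2$ and $w\in(0,1]$. If $x$ is optimal for $m+w(\mu+\nu)$, then
\[
v(x,Z)\le\frac{12r}\theta\Big(\ell+\frac1w\Big).
\]
\end{lemma}

\begin{proof}
Let $\beta=\theta/2\le1/4$. For $y\ge0$ define the nonnegative convex functions
\[
a(y)=\Reg(x,ym+\nu),\qquad b(y)=\Reg(x,ym+\mu).
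\]
Set $y_0=1/(2w)\ge r$ and $y_i=y_0(1+\beta)^{-i}$. Let $I\ge0$ be the first index with $y_I\le r$.

The action $x$ is optimal for $2y_0m+\mu+\nu$, so \eqref{eq:gap} gives $b(y_0)\le2r(1+2y_0)$. For $i\ge1$, write
\[
2y_im+\mu+\nu=(y_{i-1}m+\mu)+\big((1-\beta)y_im+\nu\big).
\]
It follows that
\begin{align*}
b(y_i)-b(y_{i-1})&\stackrel{(a)}{\le}a\big((1-\beta)y_i\big)-a(y_i)+2r(1+2y_i)\\
&\stackrel{(b)}{\le}\frac{a\big((1-\beta)y_i\big)-a\big((1-\beta)y_{i-1}\big)}{1-\beta}+2r(1+2y_i).
\end{align*}
Here $(a)$ uses \eqref{eq:gap} and subadditivity. For $(b)$, the interval $[(1-\beta)y_i,(1-\beta)y_{i-1}]$ is the initial fraction $1-\beta$ of $[(1-\beta)y_i,y_i]$. By convexity, the slope of $a$ on the former is at most its slope on the latter.

Summing over $i$ and using $a\ge0$, we obtain
\[
b(y_I)\le\frac{a((1-\beta)y_I)}{1-\beta}+2r\sum_{i=0}^I(1+2y_i).
\]
Since $y_I|m|\le2r$, we have $b(0)\le b(y_I)+2r$ and $a((1-\beta)y_I)\le a(0)+2r$. Moreover $\sum_iy_i\le5y_0/(4\beta)$, and $I\le1+\ln(y_0/r)/\ln(1+\beta)\le1+2(y_0+\ell)/\beta$. Therefore
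\[
v(x,Z)\le(1-\beta)b(0)-a(0)\le8r+\frac{4r(y_0+\ell)}\beta+\frac{5ry_0}\beta\le\frac r\beta(6\ell+9y_0)=\frac r\theta\Big(12\ell+\frac9w\Big).\qedhere
\]
\end{proof}

\subsection{A prior over pairs}

Let $K=2^\ell\ge1/r$. For $\gamma>0$, set
\[
H=\ell+\log_2N(\gamma,4K),\qquad\Lambda=648\,r\ell^2H/\theta.
\]
Since $5\cdot648<4000$ and $s(r,\theta)>0$, we may fix $\gamma$ such that $s=4000\,s(r,\theta)$ satisfies
\begin{equation}\label{eq:choice}
s\ge4\gamma+\frac{5\ell\Lambda}\theta\ge4\gamma+2r+\frac{4\ell\Lambda}\theta+\Lambda.
\end{equation}
Let $Q$ be a finitely supported distribution on $r$-tolerable pairs, and let $Z_1,\ldots,Z_K$ be independent draws from $Q$.

\begin{lemma}\label{lem:net}
Fix $c>0$. With probability at least $1-r$, the following holds for all actions $x$ and all $k\in\{1,2,4,\ldots,K\}$:
\[
\max_{i\le k}v(x,Z_i)\le ck\quad\Longrightarrow\quad Q\{Z:v(x,Z)>ck+4\gamma\}\le8H/k.
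\]
\end{lemma}

\begin{proof}
Fix $k$ and draw an independent sample $Z'_1,\ldots,Z'_k$. Suppose that some $x$ violates the implication. The number of $i$ with $v(x,Z_i')>ck+4\gamma$ is then binomial with mean above $8H\ge8$. By Chebyshev's inequality it is at least $4H$ with probability at least $1/2$. So the probability of a violation is at most twice that of the event $\mathcal E$ that some $x$ has $v\le ck$ on the whole first sample and $v>ck+4\gamma$ on at least $4H$ points of the second.

Fix the $2k$ points and exchange each $Z_i$ with $Z_i'$ independently with probability $1/2$, which preserves the joint law. The points involve $4k$ distributions. Cover the payoff vectors on these by $N(\gamma,4k)\le N(\gamma,4K)$ balls of radius $\gamma$. Replacing a payoff vector by the center of its ball changes each value of $v$ by at most $2\gamma$. On $\mathcal E$, some center therefore has values at most $ck+2\gamma$ on the whole first sample and larger values on at least $4H$ points of the second. For a fixed center, this has probability at most $2^{-4H}$ over the exchanges.

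Hence a violation at $k$ has probability at most $2N(\gamma,4K)2^{-4H}\le2\cdot2^{-4\ell}$. There are $\ell+1$ values of $k$, and $2(\ell+1)2^{-4\ell}\le2^{-\ell}\le r$.
\end{proof}

Now fix also an action $x$, a distribution $\alpha$, and weights $p\ge0$, $q>0$ with $p+q=1$. Define
\[
A(\rho)=p\big(\G(x,\alpha)-\G(\rho,\alpha)\big),\qquad B(\rho)=q\,\E_{Z\sim Q}S(\rho,Z),\qquad\Phi(\tau)=\inf_{\rho\in\Delta(\X)}\{A(\rho)+\tau B(\rho)\}.
\]

\begin{lemma}\label{lem:prior}
For every $\tau\in(0,1]$ there is a lottery $\rho^\tau$ with
\[
A(\rho^\tau)\le\Phi(\tau)\qquad\text{and}\qquad q\,\E_{Z\sim Q}\,v(\rho^\tau,Z)\le4\gamma+\Lambda/\tau.
\]
\end{lemma}

\begin{proof}
Write $Z_i=(\mu_i,\nu_i)$ and let $w_i=q\tau/(2\ell i)$, so that $\sum_{i\le K}w_i\le q\tau$. Let $\tilde x$ be an optimal action for the random measure
\[
p\alpha+\sum_{i=1}^Kw_i(\mu_i+\nu_i),
\]
whose mass is at most $2$. Let $\rho^\tau$ be the law of $\tilde x$.

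\emph{Step 1: First inequality.} The action $\tilde x$ minimizes $A(\cdot)+\sum_iw_iS(\cdot,Z_i)$. As $S\ge0$, every lottery $\rho$ satisfies $A(\tilde x)\le A(\rho)+\sum_iw_iS(\rho,Z_i)$. Taking expectations gives $A(\rho^\tau)\le A(\rho)+\tau B(\rho)$.

\emph{Step 2: Second inequality.} Let $c=36r\ell/(\theta q\tau)$. Lemma~\ref{lem:one}, applied to each sampled pair, gives $v(\tilde x,Z_i)\le ci$ for all $i$. On the event of Lemma~\ref{lem:net}, the function $Y=v(\tilde x,\cdot)-4\gamma\le1$ thus satisfies $Q\{Y>ck\}\le8H/k$ for $k=1,2,4,\ldots,K$. Splitting its range at the points $ck$ yields
\[
\E_QY\le c+\sum_{k\in\{1,2,4,\ldots,K/2\}}2ck\cdot\frac{8H}k+\frac{8H}K\le17c\ell H+8Hr.
\]
The complementary event has probability at most $r$, and $v\le1$ on it. Since $c\ge9r$, we get $\E_Qv(\rho^\tau,Z)\le4\gamma+18c\ell H$. It remains to multiply by $q\le1$ and to note that $18qc\ell H=\Lambda/\tau$.
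\end{proof}

\begin{lemma}\label{lem:double}
Some lottery $\rho$ satisfies $\Psi(\rho)\le s$, where
\[
\Psi(\rho)=A(\rho)+q\,\E_{Z=(\mu,\nu)\sim Q}\big[\Reg(\rho,\mu)-\Reg(\rho,\nu)-\theta S(\rho,Z)\big].
\]
\end{lemma}

\begin{proof}
Suppose that $\Psi>s$ for all lotteries. Since $\Psi=A+q\E_Qv-\frac\theta2B$, Lemma~\ref{lem:prior} gives
\[
\frac\theta2B(\rho^\tau)<\Phi(\tau)+4\gamma+\frac\Lambda\tau-s\qquad\text{for }\tau\in(0,1].
\]
In view of \eqref{eq:choice}, this shows that
\begin{equation}\label{eq:imp}
\Phi(\tau)\le2r+\frac{4\ell\Lambda}\theta\quad\Longrightarrow\quad\frac\theta2B(\rho^\tau)<\frac\Lambda\tau-\Lambda.
\end{equation}
Let $\tau_j=2^{j-\ell}$. We prove by induction that $\Phi(\tau_j)\le2r+4j\Lambda/\theta$ for $0\le j\le\ell$. For $j=0$, we have $\Phi(\tau_0)\le A(x)+\tau_0B(x)\le2r$. If the bound holds for some $j<\ell$, then Lemma~\ref{lem:prior} and \eqref{eq:imp} give
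\[
\Phi(\tau_{j+1})\le A(\rho^{\tau_j})+2\tau_jB(\rho^{\tau_j})\le\Phi(\tau_j)+4\Lambda/\theta.
\]
This completes the induction. Applying \eqref{eq:imp} at $\tau_\ell=1$ now gives $B(\rho^1)<0$, a contradiction.
\end{proof}

\subsection{All pairs}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:stable}}]
Let $\mathcal C$ be the closure of $\{\G(\rho,\cdot):\rho\in\Delta(\X)\}$ in $[0,1]^\Pc$ with the product topology. It is compact and convex, and its elements are affine.

\emph{Step 1: Each $\varphi\in\mathcal C$ is dominated by a lottery.} Take a net of lotteries whose payoffs converge pointwise to $\varphi$. As $\Delta(\X)$ is weakly compact, a subnet converges weakly to some $\rho$. Each $\G(\cdot,\alpha)$ is bounded and upper semicontinuous, so the portmanteau theorem gives $\varphi(\alpha)\le\G(\rho,\alpha)$. Equality holds if $g$ is continuous in the action.

\emph{Step 2: Existence of $\varphi_x$.} It remains to find $\varphi\in\mathcal C$ that satisfies all the constraints
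\begin{align*}
\G(x,\alpha)-\varphi(\alpha)&\le s&&\text{for }\alpha\in\Pc,\\
(1-\theta)\Reg(\varphi,\mu)-(1+\theta)\Reg(\varphi,\nu)&\le s&&\text{for $r$-tolerable }(\mu,\nu).
\end{align*}
The second family gives \eqref{eq:stab} because $\kappa$ is symmetric. Each left side is continuous and affine in $\varphi$. If the system is infeasible, then by compactness a finite subsystem is infeasible. By the separation theorem in finite dimension, some convex combination of its left sides then exceeds $s$ on all of $\mathcal C$.

In this combination, let $p$ and $q$ be the total weights of the two families. The constraints of the first family merge into one, with $\alpha$ their weighted average. Taking $\varphi=\G(x,\cdot)$ shows that $q>0$, so the second family defines a finitely supported prior $Q$. At $\varphi=\G(\rho,\cdot)$ the combination equals $\Psi(\rho)$. Thus $\Psi>s$ for all lotteries, contradicting Lemma~\ref{lem:double}.
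\end{proof}

\section{Proofs for Section~\ref{sec:converse}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:converse}}]
\emph{Step 1: Sufficiency.} Suppose that \eqref{eq:sandwich} holds with $u_x\in\lambda\M$, and let $d_\F(\mu,\nu)\le\epsilon$. For $x\in\X_0$,
\[
\G(\rho_x,\mu)\ge\G(x,\nu)+\int h\,d(\mu-\nu)-\lambda\epsilon-\delta.
\]
Exchanging $\mu$ and $\nu$ and taking the supremum over $x$ gives $\opt(\nu)\ge\opt(\mu)+\int h\,d(\nu-\mu)-\lambda\epsilon-\delta$. Adding the two inequalities, we get
\[
\Reg(\rho_x,\mu)\le\Reg(x,\nu)+2(\lambda\epsilon+\delta).
\]
Apply this with $x=\hat x$ and $\nu=\bar\nu$, which lies in the ball by convexity. By \eqref{eq:saa}, $\R^*_\F(\epsilon)\le2\mathfrak A_\F(\epsilon)$. This tends to $0$ with $\epsilon$ if $\lambda^+$ is finite for all $\delta>0$.

\emph{Step 2: Differences of surrogates are nearly smooth.} Suppose that $\R^*_\F(\epsilon)\le r$ with $r\in(0,1/2]$. Take $\varphi_x$, $\rho_x$ and $s$ from Theorem~\ref{thm:stable}, for some $\theta\in(0,1/2]$. Fix an action $x_0$, and let $\psi_x=\varphi_x-\varphi_{x_0}$ and $\eta=4\theta+2s$. Pairs within distance $\epsilon$ are $r$-tolerable by Lemma~\ref{lem:two}. Applying \eqref{eq:stab} to $x$ and to $x_0$ gives $|\psi_x(\mu)-\psi_x(\nu)|\le\eta$ for these pairs. Any other pair can be brought within distance $\epsilon$ by moving $\mu$ along the segment toward $\nu$. As $\psi_x$ is affine,
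\[
|\psi_x(\mu)-\psi_x(\nu)|\le\eta+\frac\eta\epsilon\,d_\F(\mu,\nu)\qquad\text{for all }\mu,\nu\in\Pc.
\]

Let $L$ be the space of finitely supported signed measures of total mass zero, and let $\|\sigma\|_\F=\sup_{f\in\F}|\int f\,d\sigma|$. By homogeneity,
\[
\Big|\sum_\xi\sigma(\xi)\psi_x(\delta_\xi)\Big|\le\frac\eta2\|\sigma\|_1+\frac\eta\epsilon\|\sigma\|_\F\qquad\text{for }\sigma\in L.
\]
Extend this functional from the diagonal of $L\times L$ by the Hahn--Banach theorem. This splits it into two linear functionals, each bounded by one of the two seminorms on the right. A linear functional on $L$ is given by a function on $\Xi$, up to a constant. The first function has oscillation at most $\eta$, so we can write
\[
\psi_x(\delta_\xi)=e_x(\xi)+u_x(\xi),\qquad|e_x|\le\frac\eta2,\qquad\Big|\int u_x\,d\sigma\Big|\le\frac\eta\epsilon\|\sigma\|_\F\ \text{ for }\sigma\in L.
\]
The functions $u_x$ are uniformly bounded, and regularity gives $u_x\in(\eta/\epsilon)\M$.

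\emph{Step 3: Necessity.} Let $h=\sup_{x\in\X_0}(g(x,\cdot)-u_x)$, which is bounded and measurable. The first inequality in \eqref{eq:sandwich} holds by definition. By \eqref{eq:dom}, for all $x,x'\in\X_0$ and all $\xi$,
\[
g(x',\xi)-u_{x'}(\xi)\le\varphi_{x_0}(\delta_\xi)+\frac\eta2+s\le g(\rho_x,\xi)-u_x(\xi)+\eta+s.
\]
The supremum over $x'$ gives the second inequality in \eqref{eq:sandwich}, with $\delta=\eta+s$. Hence
\[
\lambda^+(\F,g,4\theta+3s)\le\eta/\epsilon\qquad\text{and}\qquad\mathfrak A_\F(\epsilon)\le8\theta+5s.
\]
If $\R^*_\F(\epsilon)\to0$, then every $r$ is admissible for some $\epsilon$. By part 3 of Lemma~\ref{lem:complexity}, we can make $4\theta+3s$ arbitrarily small by choosing first $\theta$ and then $r$. So $\lambda^+$ is finite at every positive accuracy.

Finally, let the pseudo-dimension be at most $D$. If $(Dr\ell^4)^{1/3}\le1/2$, take $\theta$ equal to this number and use part 1 of Lemma~\ref{lem:complexity}. Otherwise, use $\mathfrak A_\F(\epsilon)\le1$, which follows from $h=1$, $u_x=0$ and $\delta=1$.
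\end{proof}

\end{document}
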